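# Can Layers That Dream Apart Remember Together? A Capacity Theory of Layer-Local Learning in Multidirectional Associative Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Dreaming $L$-directional Associative Memory (DLAM), the synapses inside a layer are computed from that layer's patterns, and those between two layers from the patterns of those two. We ask how much can be stored by the best rule with this property, which we call *layer-local*. We consider $L$ layers of $N\to\infty$ binary neurons and $K=\alpha N$ independent unbiased patterns. The couplings are pairwise and possibly asymmetric, with no self-couplings.

Unrestricted learning makes all patterns fixed points up to $\alpha=2L$. We prove that, for $2\le L=o(\log N)$, layer-local learning has instead a sharp threshold $\alpha_*$ that does not depend on $L$. It solves a two-variable Gaussian variational problem, satisfies $2<\alpha_*\le4$, and is numerically about $2.86$. A second layer therefore raises the capacity, while further layers in this range add nothing.

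Growth resumes at $L\sim\lambda\log N$. There we determine the exact thresholds for a typical neuron to make no error and for the expected number of errors to vanish. We also determine the largest load compatible with a bit-error probability $e^{-LI}$, for $L\to\infty$ with $L=O(\log N)$. The upper bounds apply to the DLAM for all sleep times, coupling strengths and dataset qualities.

## 1. Introduction

Sleep gives a memory the opportunity to compute. The reverse-learning proposal of Crick and Mitchison (1983) and the unlearning procedure of Hopfield, Feinstein and Palmer (1983) both use this opportunity to correct synapses that were written without regard to one another. How far the correction can go depends on the computation allowed. It also depends on which data can be brought together in one place, and this second dependence is our subject.

For a single layer of $N$ neurons the picture is classical. Hebb's rule stores $N/(4\log N)$ random patterns as exact fixed points (McEliece et al., 1987). The dreaming kernel of Fachechi, Agliari and Barra (2019) leads, after long sleep, to the projection rule, which stores about $N$ (Kanter and Sompolinsky, 1987). Optimal couplings store $2N$ (Cover, 1965; Gardner, 1988).

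Barra et al. (2026) combined dreaming with a multidirectional architecture. In their DLAM each of $L$ layers filters its own correlation matrix, and pairs of layers are bound by Hebbian couplings. Their simulations of approximate retrieval show a large benefit from one helper layer and a smaller benefit from a second. One feature of the construction has not been examined: no synapse ever depends on the data of three layers. Each neuron has about $LN$ synapses, enough for $2LN$ patterns. How many of these patterns remain accessible if every layer, and every pair of layers, may dream in any way at all, but only about its own data?

The closest earlier work either fixes the rule or removes this constraint. Modular networks with prescribed learning rules were analysed by O'Kane and Treves (1992) and Dubreuil and Brunel (2016). Palm (1992) and Schönsberg, Roudi and Treves (2021) studied the efficiency of rules that are local to a single synapse. Malzahn, Engel and Kanter (1997) computed capacities of perceptrons with disjoint inputs whose weights are chosen jointly. Agliari et al. (2026) obtain capacities that grow with $L$ from an energy that is not pairwise. We know of no earlier capacity result for the class of all layer-local rules, apart from the bound $2LN$ valid for arbitrary couplings.

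In this paper we show that the exact-storage capacity of this class has a plateau. It equals $\alpha_*N\approx2.86N$ for every $2\le L=o(\log N)$. For $L$ of order $\log N$, a single function $\alpha_c(I)$ gives the optimal trade-off between load and bit-error exponent. It joins the plateau to the Hebbian law, and it yields sharp thresholds for error-free neurons and for the expected number of errors.

Section 2 defines the rules and the task. Section 3 states the results and explains their mechanism, and Section 4 evaluates $\alpha_*$. Sections 5 and 6 discuss consequences and limitations. The proofs are in Appendices A–D.

## 2. Model

### 2.1 Architecture

There are $L$ layers of $N$ neurons and $K=\lfloor\alpha N\rfloor$ archetypes. Layer $l$ holds the matrix $\xi_l=(\xi^\mu_{i,l})\in\{\pm1\}^{K\times N}$, and all entries are independent and unbiased. The block $J^{lm}\in\mathbb R^{N\times N}$ carries the input from layer $m$ to layer $l$. The diagonal of each $J^{ll}$ is zero, since large self-couplings would make every state a fixed point.

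Throughout, $\alpha>0$ is fixed, $N\to\infty$, and $2\le L=O(\log N)$. Logarithms are natural.

### 2.2 Layer-local rules

A learning rule is **layer-local** if
$$
J^{ll}=F_{ll}(\xi_l,\omega),\qquad J^{lm}=F_{lm}(\xi_l,\xi_m,\omega)\quad(l\ne m),
$$
where $\omega$ is shared randomness independent of the archetypes. The measurable maps $F_{lm}$ are arbitrary. They may depend on $N,K,L$, and we impose neither symmetry nor any limit on computation.

The DLAM belongs to this class. Up to scalar factors, and after deleting the diagonal, its couplings are
$$
J^{ll}=\hat\xi_l^{\top}(1+t_l)(\mathbb I+t_l\Sigma_l)^{-1}\hat\xi_l,\qquad J^{lm}=g_{lm}\,\hat\xi_l^{\top}\hat\xi_m .
$$
Here $\hat\xi_l$ is the average of the noisy examples of layer $l$, $\Sigma_l$ is its correlation matrix, and $t_l$ is the sleep time. The bit flips that generate the examples are independent of the archetypes and can be included in $\omega$.

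Some of our upper bounds also allow **retuning**. This means that each row of each block is multiplied by a nonnegative gain, chosen with knowledge of all the data.

### 2.3 Storage task

The stability of neuron $i$ of layer $l$ in archetype $\mu$ is
$$
S^\mu_{i,l}=\xi^\mu_{i,l}\sum_{m=1}^L\sum_{j=1}^N J^{lm}_{ij}\,\xi^\mu_{j,m}.
$$
An *error* is a triple $(i,l,\mu)$ with $S^\mu_{i,l}\le0$. An archetype is *stable* if it has no error. For the DLAM, this says that it is a strict local minimum of the energy under single flips.

A neuron is *error-free* if it makes no error on any archetype. We write $p_{\rm err}$ for the expected number of errors divided by $KNL$.

## 3. Analysis of the storage problem

### 3.1 The capacity functional

Let $G,Z$ be independent standard Gaussians. They represent the input to a neuron from its own layer and from one other layer. For a nonzero, nonnegative, square-integrable function $q=q(G,Z)$, set $a=\mathbb E[q\mid G]$ and
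$$
\Psi(q)=\min\left\{\frac{\mathbb E[qZ]}{\|q\|},\ \frac{\mathbb E[aG]}{\|a\|}\right\},
$$
with $L^2$ norms. For $0<I<\infty$, let $\mathcal Q_I$ consist of those $q$ for which
$$
\mathbb E\big[q\log(q/a)\mid G\big]\le I\,a\quad\text{almost surely},
$$
where $0\log(0/a)=0$ for $a\ge0$. In $\mathcal Q_\infty$ this constraint is dropped. Define
$$
\alpha_c(I)=\Big(\sup_{q\in\mathcal Q_I}\Psi(q)\Big)^{-2},\qquad \alpha_*=\alpha_c(\infty). \tag{1}
$$

With $x_-=\max(-x,0)$, Gardner's function is $\ell(x)=\mathbb E(Z+x)_-^2$.

**Proposition 1.** *The function $\alpha_c$ is non-increasing, and*
$$
\frac1{\alpha_*}=\inf_{s>0,\ h\in L^2}\max\Big\{\mathbb E\,\ell(h(G)),\ \mathbb E\big(h(G)/s-G\big)^2\Big\}. \tag{2}
$$
*Moreover $2<\alpha_*\le4$, and for finite $I$,*
$$
\frac1{2I}\le\alpha_c(I)\le\frac{e^{4I}}{2I}. \tag{3}
$$

### 3.2 Phase boundaries

**Theorem 1 (plateau).** *Let $2\le L=o(\log N)$.*

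*(a) If $\alpha<\alpha_*$, some layer-local rule makes all archetypes stable with probability tending to one.*

*(b) If $\alpha>\alpha_*$, then under every layer-local rule the fraction of error-free neurons tends to zero in probability, even after retuning. In particular, the probability that all archetypes are stable tends to zero.*

**Theorem 2 (crossover).** *Let $L/\log N\to\lambda\in(0,\infty)$.*

*(a) If $\alpha<\alpha_c(1/\lambda)$, then under some layer-local rule the fraction of error-free neurons tends to one in probability. If $\alpha>\alpha_c(1/\lambda)$, it tends to zero in probability under every such rule, even after retuning.*

*(b) If $\alpha<\alpha_c(2/\lambda)$, then under some layer-local rule the expected number of errors tends to zero. If $\alpha>\alpha_c(2/\lambda)$, it tends to infinity under every such rule.*

**Theorem 3 (load and reliability).** *Let $L\to\infty$ with $L=O(\log N)$, and let $0<I<\infty$. If $\alpha<\alpha_c(I)$, some layer-local rule has $p_{\rm err}\le e^{-LI}$ for all large $N$. If $\alpha>\alpha_c(I)$, every layer-local rule has $p_{\rm err}\ge e^{-LI}$ for all large $N$.*

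### 3.3 The mechanism

Fix a neuron and call the other layers its *helpers*. The rule that reaches the plateau has two stages.

1. The neuron chooses its intra-layer weights so that the resulting stabilities $H_\mu$ make $\sum_\mu\ell(H_\mu)$ smaller than $N$.
2. Each helper computes $H$ from the data of the neuron's layer. It then solves a perceptron problem in which pattern $\mu$ requires margin $-H_\mu$.

The two terms in (2) express the feasibility of these two stages. The first stage does not minimise the number of errors. It minimises the cost of correcting them for a helper whose data it has not seen.

The obstruction is dual. Above $\alpha_*$ there is a positive weighting $a$ of the patterns under which every intra-layer field has mean zero. Each helper $m$ admits a similar random weighting $q_m$ for its own fields, and we can arrange that $\mathbb Eq_m=a$. Consider the coordinatewise product
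$$
\Lambda=a\prod_m\frac{q_m}{a}. \tag{4}
$$
The field of helper $m$ is independent of the factors belonging to other helpers, so those factors average out. All $L$ fields then have nearly zero mean under the same positive weighting, and a small perturbation of it exhibits an error.

The averaging works while the relative entropy of $\Lambda$, at most about $LI$, stays below $\log K$. This is the origin of the scale $L\asymp\log N$.

The proofs draw on several existing ideas. We use the Gaussian-width method (Gordon, 1988; Amelunxen et al., 2014) and its extension to sign matrices (Oymak and Tropp, 2018). The duality between entropy constraints and Chernoff bounds is that of the entropic value-at-risk (Ahmadi-Javid, 2012). The averaging of (4) uses a truncated second moment of the kind familiar from soft covering (Wyner, 1975; Han and Verdú, 1993).

### 3.4 Consistency reductions

Taking $h=0$ in the first term of (2) gives $\ell(0)=1/2$, which is Cover's threshold $\alpha=2$. At the other end, (3) gives
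$$
\frac\lambda4\le\alpha_c(2/\lambda)\le\frac\lambda4\,e^{8/\lambda}.
$$
For large $\lambda$, Theorem 2(b) therefore matches the Hebbian capacity $LN/(4\log(LN))$ of McEliece et al. (1987).

## 4. Numerical evaluation

Both (1) and (2) can be tested with one family of functions. Let $u(x)=\mathbb E(Z+x)_-$, and define $h$ implicitly by
$$
h(G)-\tau\,u(h(G))=sG .
$$
For $s=1.035$ and $\tau=1.76$, trapezoidal quadrature gives $0.3494$ and $0.3511$ for the two terms in (2). For $q=(Z-h(-G))_+$, it gives $0.3505$ and $0.3494$ for the squares of the two terms in $\Psi(q)$. Up to quadrature error,
$$
2.84<\alpha_*<2.87 .
$$
The proofs do not use these values.

## 5. Discussion

### Consequences for the DLAM

The upper bounds hold for all sleep times, inter-layer strengths and numbers of examples. They also hold if the dreaming kernel and the Hebbian blocks are replaced by any other layer-local prescription. For $L=o(\log N)$, no allocation of sleep gives exact storage above $\alpha_*$.

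With clean data, the DLAM comes within a constant factor of the best layer-local rule. Long sleep with uncoupled layers gives the projection rule, which reaches every $\alpha<1$. No sleep, with matched coupling strengths, gives a Hopfield network on $LN$ neurons, which reaches every $\alpha<\lambda/4$. By (3) and monotonicity,
$$
\alpha_c(1/\lambda)\le2e\max\{1,\lambda/4\}.
$$

### Design rules

For exact storage, the returns from helper layers diminish abruptly. The optimal load is $2$ with no helper, $\alpha_*$ with one, and still $\alpha_*$ with any $o(\log N)$ helpers.

Additional helpers do improve reliability: by Theorem 3, the bit-error probability can be made to fall exponentially in $L$ at any fixed load. There is thus no conflict with the gains in approximate retrieval reported by Barra et al. (2026).

Reaching the unrestricted value $2L$ requires information to pass between blocks during learning. The error signal of the perceptron algorithm, which depends on the neuron's total field, is information of this kind.

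### Limitations

For $L\sim\lambda\log N$, we do not locate the exact threshold for all archetypes to be stable with high probability. Theorem 2 places it between $\alpha_c(2/\lambda)$ and $\alpha_c(1/\lambda)$. Closing this gap would require control of correlations between the errors of different neurons. There is no such gap on the plateau.

Our optimal rules use the true archetypes and are not symmetric. For energy-based networks, and for learning from noisy examples, only the upper bounds apply. We study fixed points and do not estimate basins of attraction. Finally, the separation between $L$ and $\log N$ is asymptotic and may be modest at practical sizes.

## 6. Conclusion

When each block of synapses is learned only from the layers it joins, exact storage saturates at two layers. It stays at $\alpha_*N$ patterns throughout $2\le L=o(\log N)$, although the number of synapses per neuron grows with $L$. At logarithmic $L$, helpers become numerous enough to outvote one another's errors, and the curve $\alpha_c(I)$ gives the best possible exchange between load and error exponent.

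---

The appendices follow the logical order of the argument. Appendix A treats the variational problem, and Appendix B collects the probabilistic tools. Appendix C constructs the rules. Appendix D proves the converse and completes the theorems.

## Appendix A. The variational problem

A *step function* of $(G,Z)$ is constant on the cells of a product of two finite partitions of $\mathbb R$ into intervals. Conditional expectations on suitably refined partitions converge in $L^2$. The functional $\Psi$ is continuous on the nonzero nonnegative elements of $L^2$.

**Lemma 1.** *Let $0<I\le\infty$ and $\alpha>\alpha_c(I)$. There are a finite $I'\in(0,I)$ and a step function $\hat q>0$ such that, with $\hat a=\mathbb E[\hat q\mid G]$,*
$$
\Psi(\hat q)>\alpha^{-1/2},\qquad \mathbb E[\hat q\log(\hat q/\hat a)\mid G]<I'\hat a .
$$

*Proof.* Take $q\in\mathcal Q_I$ with $\Psi(q)>\alpha^{-1/2}$, and let $\bar q$ be its conditional expectation on a fine partition. The map $(u,v)\mapsto u\log(u/v)$ is jointly convex, so Jensen's inequality gives $\bar q\in\mathcal Q_I$.

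Put $\hat q=\bar q+\eta$ with $\eta>0$ small. The same map is homogeneous, hence subadditive. The conditional entropy term therefore does not increase, while $\hat a=\bar a+\eta$. There are finitely many cells, so $I'$ exists. ∎

**Lemma 2.** *Let $0<I\le\infty$ and $\alpha<\alpha_c(I)$. There are $s>0$ and step functions $h(G)$, $x(G,Z)$ with*
$$
\|h/s-G\|^2<1/\alpha,\qquad\|x-Z\|^2<1/\alpha,
$$
*and with the following property. If $I=\infty$, then $h+x>0$. If $I<\infty$, there are $I'>I$ and a step function $\theta(G)>0$ such that*
$$
\mathbb E\big[e^{-\theta(h+x)}\mid G\big]<e^{-I'} .
$$

*Proof.* For $I=\infty$, let $\mathcal K$ be the set of positive step functions. For finite $I$, let it be the set of step functions $F$ for which $\mathbb E[e^{-\theta F}\mid G]<e^{-I}$ for some step function $\theta(G)>0$. By Hölder's inequality, $\mathcal K$ is a convex cone. It contains all positive step functions.

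Let $\mathcal D$ be the set of sums $h(G)+x(G,Z)$ in $L^2$ such that, for some $s,s'>0$,
$$
\|h-sG\|<s/\sqrt\alpha,\qquad\|x-s'Z\|<s'/\sqrt\alpha .
$$
This is an open convex cone.

Suppose $F=h+x\in\mathcal K\cap\mathcal D$. Approximate $h$ by a step function, replace $x$ by $F-h$, and divide by $s'$. The inequalities are strict and there are finitely many cells, so the lemma follows.

Suppose instead that $\mathcal K\cap\mathcal D=\emptyset$. By Hahn–Banach, some nonzero $q\in L^2$ has nonnegative inner product with every element of $\mathcal K$ and nonpositive inner product with every element of $\mathcal D$. In particular $q\ge0$. Testing the two summands of $\mathcal D$ separately gives
$$
\mathbb E[qZ]\le-\|q\|/\sqrt\alpha,\qquad \mathbb E[aG]\le-\|a\|/\sqrt\alpha. \tag{A.1}
$$

Let $\bar q$ be the conditional expectation of $q$ on a product partition, and $\bar a=\mathbb E[\bar q\mid G]$. For finite $I$, take a $G$-cell $U$ on which $\bar a>0$, and set
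$$
F=I+\eta-\log(\bar q/\bar a+\eta)\ \text{ on }U,\qquad F=\eta\ \text{ elsewhere}.
$$
Since $1+\eta<e^\eta$, we have $F\in\mathcal K$, and hence $\mathbb E[\bar qF]\ge0$. Letting $\eta\downarrow0$ gives the entropy constraint on $U$. Thus $\bar q\in\mathcal Q_I$, and this is also true for $I=\infty$.

Refine the partition and reverse the signs of $G$ and $Z$. Then (A.1) gives $\sup_{\mathcal Q_I}\Psi\ge\alpha^{-1/2}$, contradicting $\alpha<\alpha_c(I)$. ∎

*Proof of Proposition 1.* The sets $\mathcal Q_I$ increase with $I$, which gives monotonicity.

If $\alpha<\alpha_*$, Lemma 2 supplies $h+x>0$. Then $(Z+h)_-\le|x-Z|$, so both terms of (2) are below $1/\alpha$.

Conversely, suppose both terms are below $1/\alpha$, and put $x=\max(Z,-h)$. Then $\|x-Z\|^2=\mathbb E\ell(h)$ and $h+x\ge0$. For any nonzero $q\ge0$ satisfying (A.1), Cauchy–Schwarz would give $\mathbb E[q(h+x)]<0$, which is impossible. Hence $\alpha\le\alpha_*$, and (2) follows.

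For $h=s(G+0.7)$, the two terms of (2) are $\frac12-1.4\,s\,\mathbb EZ_-+O(s^2)$ and $0.49$. Small $s$ gives $\alpha_*>2$. The choice $q=(G+Z)_+$ has $\|q\|=1$ and $\mathbb E[qZ]=\mathbb E[qG]=1/2$, so $\alpha_*\le4$.

For $q\in\mathcal Q_I$ and $b>0$, the entropy inequality gives $b\,\mathbb E[qZ\mid G]\le(I+b^2/2)a$. Hence $\mathbb E[qZ]\le\sqrt{2I}\,\|q\|$, which is the lower bound in (3). Finally, $q=e^{\sqrt{2I}(G+Z)}$ belongs to $\mathcal Q_I$ and has $\Psi(q)=\sqrt{2I}\,e^{-2I}$. This gives the upper bound. ∎

## Appendix B. Reduction to one neuron and probabilistic tools

From now on $\alpha>2$. This is automatic in the converse. In the constructions, smaller loads are handled by adding fictitious archetypes drawn from $\omega$.

The constants $c,C>0$ may change from line to line and never depend on the rule. *With overwhelming probability* (w.o.p.) means with probability $1-O(N^{-A})$ for every $A$, uniformly in the rule and the sets involved. Products and quotients of vectors are coordinatewise. The vectors $\mathbf G,\mathbf Z$ are standard Gaussian in $\mathbb R^K$.

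### B.1 The single-neuron problem

Fix a neuron $(i,l)$, and number its helpers $1,\dots,n$, where $n=L-1$. Let $B_0$ have entries $\xi^\mu_{i,l}\xi^\mu_{j,l}$ for $j\ne i$. For a helper $m$, let $B_m$ have entries $\xi^\mu_{i,l}\xi^\mu_{j,m}$, where $\xi_m$ now denotes that helper's data.

These are independent matrices of independent signs, and $B_1,\dots,B_n$ are independent of $\xi_l$. The vector of stabilities is
$$
S=B_0w_0+\sum_{m=1}^nB_mw_m .
$$
Layer-locality says exactly that, given $(\xi_l,\omega)$, the vector $w_0$ is fixed and $w_m$ is a function of $B_m$.

### B.2 Sections by random subspaces

For a nonempty compact set $\mathcal E\subset\mathbb R^K\setminus\{0\}$, put
$$
\delta(\mathcal E)=\mathbb E\Big(\max_{q\in\mathcal E}\frac{\langle q,\mathbf Z\rangle}{\|q\|}\Big)_+^2 .
$$
We use two published results on a $K\times d$ matrix $B$ of independent signs, with $d$ and $K$ of order $N$.

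**Fact 1** (Oymak and Tropp, 2018, Theorem I). *Fix $\varrho,\varepsilon\in(0,1)$, and suppose $\delta(\mathcal E)\ge\varrho K$. If $d\ge(1+\varepsilon)\delta(\mathcal E)$, then $\ker B^\top$ misses $\mathcal E$ w.o.p. If $\mathcal E$ is convex and $d\le(1-\varepsilon)\delta(\mathcal E)$, then $\ker B^\top$ meets $\mathcal E$ w.o.p.*

The failure probability in that theorem is $C_pK^{1-p/4}$ for large $K$. For sign matrices, every $p>4$ is allowed.

**Fact 2** (Litvak et al., 2005). *Fix $\varepsilon>0$, and suppose $K\ge(1+\varepsilon)d$. With probability at least $1-e^{-cK}$, we have $\|Bw\|_1\ge cK\|w\|$ for all $w$.*

We also use the standard bounds $\mathbb E\|B\|^2\le CK$ and $\mathbb P(\|B\|>C\sqrt K)\le e^{-cK}$.

**Lemma 3.** *Let $d\in\{N-1,N\}$, and let $\mathcal B\subset\mathbb R^K$ be nonempty and convex. Suppose that for a fixed $\varepsilon>0$ and some $s>0$,*
$$
\mathbb E\operatorname{dist}^2(\mathbf Z,\mathcal B/s)\le(1-\varepsilon)N .
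$$
*Then the range of $B$ meets $\mathcal B$ w.o.p.*

*Proof.* If the two sets are disjoint, separation shows that $\ker B^\top$ meets
$$
\mathcal E=\{q:\ \|q\|=1,\ \langle q,x\rangle\ge0\text{ for all }x\in\mathcal B\}.
$$
We may assume that $\mathcal E$ is nonempty. For $q\in\mathcal E$ and $x\in\mathcal B/s$, we have $\langle q,-\mathbf Z\rangle\le\|x-\mathbf Z\|$. Hence $\delta(\mathcal E)\le(1-\varepsilon)N$.

If $\delta(\mathcal E)<N/2$, enlarge $\mathcal E$ continuously through its closed neighbourhoods in the sphere until $\delta=N/2$. Fact 1 now applies. ∎

The distance to a set is 1-Lipschitz, so it has Gaussian variance at most one. After decreasing $\varepsilon$, it therefore suffices to verify the distance bound of Lemma 3 with probability tending to one.

**Lemma 4.** *Let $d=N$, and let $V\subset\mathbb R^K$ be a fixed subspace of dimension at most $\sqrt N$. W.o.p., every unit vector $w$ admits a vector $z\perp V$ with $\|z\|_\infty\le1$ and $\langle z,Bw\rangle\le-cK$.*

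*Proof.* By duality between $\ell_1$ and $\ell_\infty$, it suffices to bound $\|Bw-v\|_1$ below by $cK$ for all unit $w$ and all $v\in V$.

Since $\alpha>2$, Fact 2 applies to the $K\times2N$ matrix formed from two independent copies $B,B'$. Let $\kappa$ be its constant in the norm inequality. For a fixed $v$, let $p_v$ be the probability that $\|Bw-v\|_1\le\kappa K/4$ for some unit $w$. If this happens for both copies, then $\|Bw-B'w'\|_1\le\kappa K/2$, violating that inequality. Thus $p_v^2\le e^{-cK}$.

On the event $\|B\|\le C\sqrt K$, only vectors with $\|v\|_1\le CK$ matter. In $V$, these have an $\ell_1$-net of mesh $\kappa K/8$ and size $e^{O(\sqrt N)}$. A union bound proves the claim with $c=\kappa/8$. ∎

### B.3 Labellings

Given finitely many step functions, take common $G$-cells $U_j$, with probabilities $p_j>0$. A *labelling* $\sigma$ assigns a cell to each pattern so that class $j$ has $p_jK$ members, up to an error of $K^{2/3}$. The cells containing the coordinates of $\mathbf G$ form a labelling with probability tending to one.

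For a step function $f(G)$ with values $f_j$, write $f^\sigma=(f_{\sigma(\mu)})_{\mu\le K}$. We write $\operatorname{avg}_j$ for the average over class $j$. All laws of large numbers below are uniform over labellings.

## Appendix C. Construction of the rules

**Proposition 2.** *If $\alpha<\alpha_*$, some layer-local rule makes no error w.o.p. If $I<\infty$ and $\alpha<\alpha_c(I)$, there are $I'>I$ and a layer-local rule such that, for every neuron and pattern and every $A$,*
$$
\mathbb P(S_\mu\le0)\le e^{-(L-1)I'}+O(N^{-A}).
$$

*Proof.* In both constructions the neuron finds a vector $H=B_0v$ and sets $w_0=nv$. Thus
$$
S=\sum_{m=1}^n(H+B_mw_m).
$$
Whenever a required vector does not exist, the corresponding weights are set to zero.

*The plateau.* Take $s,h$ making both terms of (2) smaller than $1/\alpha$. For small $\varepsilon$, the convex set
$$
\mathcal B_0=\Big\{H:\sum_\mu\ell(H_\mu)\le(1-\varepsilon)N\Big\}
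$$
contains $h(\mathbf G)$ with probability tending to one. With such probability we also have $\|h(\mathbf G)/s-\mathbf G\|^2\le(1-\varepsilon)N$. By Lemma 3, the neuron can choose $H\in\mathcal B_0$ w.o.p.

Given $H$, the convex set $\mathcal B=\{X:X+H>0\}$ satisfies
$$
\mathbb E\operatorname{dist}^2(\mathbf Z,\mathcal B)=\sum_\mu\ell(H_\mu)\le(1-\varepsilon)N .
$$
By Lemma 3, each helper can choose $w_m$ with $H+B_mw_m>0$ w.o.p. A union bound over neurons and helpers proves the first assertion.

*Finite exponent.* Take $s,h,x,\theta,I'$ from Lemma 2. The law of large numbers and Lemma 3 show that w.o.p. the range of $B_0$ meets the convex hull of the vectors $h^\sigma$. By Carathéodory's theorem, choose
$$
H=B_0v=\sum_\sigma\nu_\sigma h^\sigma,
$$
a convex combination with at most $K+1$ terms.

For each labelling define the closed convex set
$$
\mathcal B_\sigma=\Big\{X:\operatorname{avg}_je^{-\theta_j(h_j+X_\mu)}\le e^{-I'}\text{ for all }j\Big\}.
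$$
With probability tending to one, the vector with coordinates $x(U_{\sigma(\mu)},Z_\mu)$ belongs to $\mathcal B_\sigma$ and has squared distance at most $(1-\varepsilon)N$ from $\mathbf Z$. So, for a helper matrix $B$, the event $\Omega_\sigma$ that its range meets $\mathcal B_\sigma$ holds w.o.p.

On $\Omega_\sigma$, let $w^\sigma(B)$ be the unique vector of least norm with $Bw^\sigma\in\mathcal B_\sigma$. The event and the vector are unchanged when rows are permuted within classes. By exchangeability, for every $\mu$,
$$
\mathbb E\Big[\mathbf 1_{\Omega_\sigma}\exp\big(-\theta_{\sigma(\mu)}(h^\sigma+Bw^\sigma)_\mu\big)\Big]\le e^{-I'} .
$$

Put $w(B)=\sum_\sigma\nu_\sigma w^\sigma(B)$, and let $\Omega$ be the intersection of the corresponding events $\Omega_\sigma$. Define $\vartheta_\mu$ by $1/\vartheta_\mu=\sum_\sigma\nu_\sigma/\theta_{\sigma(\mu)}$. Hölder's inequality, with weights $\vartheta_\mu\nu_\sigma/\theta_{\sigma(\mu)}$, gives
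$$
\mathbb E\big[\mathbf 1_\Omega\,e^{-\vartheta_\mu(H+Bw(B))_\mu}\big]\le e^{-I'} .
$$

Each helper uses $w_m=w(B_m)$. Given $\xi_l$, the helpers are independent and $\vartheta_\mu$ is fixed. Chernoff's bound gives $e^{-nI'}$ for the probability that $S_\mu\le0$ and $\Omega$ holds for all helpers. The latter event holds w.o.p. ∎

## Appendix D. The converse

Fix $0<I\le\infty$ and $\alpha>\alpha_c(I)$, and take $\hat q,\hat a,I'$ from Lemma 1.

### D.1 Dual weights with a common mean

**Lemma 5.** *There are constants $0<c_0<C_0$ such that, w.o.p. over $B_0$, there exist $a\in[c_0,C_0]^K$ with $B_0^\top a=0$ and a map $B\mapsto q(B)\in[c_0,C_0]^K$ with the following properties. For an independent $K\times N$ sign matrix $B$, we have $B^\top q(B)=0$ w.o.p., and $R=q(B)/a$ satisfies*
$$
\mathbb ER=\mathbf 1,\qquad\|\operatorname{Cov}R\|\le C,\qquad\mathbb E[R_\mu\log R_\mu]\le I'\quad\text{for all }\mu. \tag{D.1}
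$$

*Proof.* Put $c_0=\frac12\min\hat q$ and $C_0=2\max\hat q$. Let $\mathcal T_0$ be the convex hull of the vectors $\hat a^\sigma$. With probability tending to one, $\hat a(\mathbf G)\in\mathcal T_0$ and
$$
\frac{\langle\hat a(\mathbf G),\mathbf G\rangle}{\|\hat a(\mathbf G)\|}=\sqrt K\left(\frac{\mathbb E[\hat aG]}{\|\hat a\|}+o(1)\right).
$$
Since $\Psi(\hat q)>\alpha^{-1/2}$, we get $\delta(\mathcal T_0)\ge(1+\varepsilon)N$ for some $\varepsilon>0$. By Fact 1, w.o.p. $\ker B_0^\top$ contains a convex combination $a=\sum_\sigma\nu_\sigma\hat a^\sigma$. We may take it to have at most $K+1$ terms.

For each labelling define the compact convex set
$$
\mathcal T_\sigma=\Big\{q\in[c_0,C_0]^K:\ \operatorname{avg}_jq_\mu=\hat a_j,\ \ \operatorname{avg}_j\,q_\mu\log(q_\mu/\hat a_j)\le I'\hat a_j\ \text{ for all }j\Big\}.
$$
Take the vector with coordinates $\hat q(U_{\sigma(\mu)},Z_\mu)$, and rescale each class to have average $\hat a_j$. With probability tending to one the scale factors are $1+o(1)$, and the result lies in $\mathcal T_\sigma$. Its normalised inner product with $\mathbf Z$ is $\sqrt K(\mathbb E[\hat qZ]/\|\hat q\|+o(1))$. Hence $\delta(\mathcal T_\sigma)\ge(1+\varepsilon)N$, and $\mathcal T_\sigma$ meets $\ker B^\top$ w.o.p.

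Let $q^\sigma(B)$ be the point of least norm in this intersection, or $\hat a^\sigma$ if the intersection is empty. Its law is invariant under permutations within classes, and its class sums are deterministic. Therefore
$$
\mathbb Eq^\sigma=\hat a^\sigma,\qquad \mathbb E\big[q^\sigma_\mu\log(q^\sigma_\mu/\hat a^\sigma_\mu)\big]\le I'\hat a^\sigma_\mu .
$$
For the same reason, covariances between different classes vanish. Within a class of size $k$, the off-diagonal covariance is $-\operatorname{Var}(q^\sigma_\mu)/(k-1)$. Thus $\|\operatorname{Cov}q^\sigma\|\le2C_0^2$.

Set $q=\sum_\sigma\nu_\sigma q^\sigma$. Its mean is $a$, and it lies in $\ker B^\top$ w.o.p. Convexity of the variance and joint convexity of $u\log(u/v)$ give the other two parts of (D.1). ∎

### D.2 Products of independent weights

**Lemma 6.** *Let $R_j=q(B_j)/a$ for $k\le L$ distinct helpers $j$, and let $W=\prod_jR_j$. Let $f\in\mathbb R^K$ be fixed, with $\|f\|\le C\sqrt K$.*

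*(a) If $\chi=\prod_j\chi_j(B_j)$, where each $\chi_j$ takes values in $\{0,1\}$, then $\big|\mathbb E[\chi\langle W-\mathbf 1,f\rangle]\big|\le CL\sqrt K$.*

*(b) For $u>0$, $\ \mathbb E\big[W_\mu\mathbf 1\{W_\mu>e^{LI'+u}\}\big]\le e^{-cu^2/L}$.*

*(c) If $LI'\le(1-\varepsilon)\log N$ for a fixed $\varepsilon>0$, then $\mathbb E|\langle W-\mathbf 1,f\rangle|\le CKN^{-c}$.*

*Proof.* (a) The covariance bound gives $\|\mathbb E[\chi_j(R_j-\mathbf 1)]\|\le C$. The numbers $\mathbb E[\chi_jR_{j\mu}]$ and $\mathbb E\chi_j$ lie in $[0,1]$. By independence, telescoping the products gives $\|\mathbb E[\chi(W-\mathbf 1)]\|\le CL$. Now apply Cauchy–Schwarz.

(b) Under the probability measure with density $W_\mu$, the variables $\log R_{j\mu}$ are independent and uniformly bounded, with means at most $I'$. Apply Hoeffding's inequality.

(c) We may assume $f\ge0$. Put $\tau=N^{1-\varepsilon/2}$ and $\widetilde W_\mu=W_\mu\mathbf 1\{W_\mu\le\tau\}$. Part (b), with $u=\frac\varepsilon2\log N$ and $L=O(\log N)$, gives
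$$
1-N^{-c}\le\mathbb E\widetilde W_\mu\le1 .
$$

Let $\Theta=\operatorname{Cov}R$, and call a pair $(\mu,\mu')$ *close* if $\Theta_{\mu\mu'}>N^{-\varepsilon/8}$. Since $\sum_{\mu'}\Theta_{\mu\mu'}^2\le C$, each index belongs to at most $CN^{\varepsilon/4}$ close pairs. For a close pair, $\mathbb E\widetilde W_\mu\widetilde W_{\mu'}\le\tau$. For any other pair,
$$
\mathbb E\widetilde W_\mu\widetilde W_{\mu'}\le(1+\Theta_{\mu\mu'})^k\le1+CN^{-c}.
$$
Consequently,
$$
\operatorname{Var}\langle\widetilde W,f\rangle\le CN^{-c}\|f\|_1^2+CN^{\varepsilon/4}\tau\|f\|^2\le CK^2N^{-c}.
$$
Together with $\mathbb E\langle W-\widetilde W,f\rangle\le N^{-c}\|f\|_1$, this proves (c). ∎

### D.3 Every rule makes errors

**Proposition 3.** *The following hold uniformly over layer-local rules and neurons.*

*(a) If $LI'\le(1-\varepsilon)\log N$ for a fixed $\varepsilon>0$, the probability that some retuning makes the neuron error-free is $O(N^{-c})$.*

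*(b) If $L\to\infty$, then $K^{-1}\sum_\mu\mathbb P(S_\mu\le0)\ge e^{-L(I'+o(1))}$.*

*Proof.* Condition on $\omega$ and $\xi_l$. We may assume that $B_0$ satisfies Lemma 5, Fact 2 and $\|B_0\|\le C\sqrt K$, since these hold w.o.p.

For $0\le m\le n$, write $w_m=\gamma_m\hat w_m$ with $\gamma_m\ge0$ and $\|\hat w_m\|=1$. If $w_m=0$, use a fixed unit vector. Put $X_m=B_m\hat w_m$, so that $S=\sum_m\gamma_mX_m$. Retuning changes only the numbers $\gamma_m$.

Set $q_0=a$, $q_m=q(B_m)$ for $m\ge1$, and $R_m=q_m/a$.

**Step 1: perturbed weights.** The matrix
$$
\mathsf M=\sum_{m=0}^n\mathbb E\big[(R_mX_m)(R_mX_m)^\top\big]
$$
has trace at most $CLK$. Let $V$ be spanned by its $\lfloor\sqrt N\rfloor$ leading eigenvectors. Then
$$
z^\top\mathsf Mz\le CLKN^{-1/2}\|z\|^2\qquad(z\perp V). \tag{D.2}
$$

Call helper $m$ *regular* if $\|B_m\|\le C\sqrt K$, if $B_m^\top q_m=0$, and if the conclusion of Lemma 4 holds for $B_m$ and $V$. All helpers are regular w.o.p. A regular helper has a vector $z_m$, depending only on $B_m$, such that
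$$
z_m\perp V,\qquad\|z_m\|_\infty\le c_0,\qquad\langle z_m,X_m\rangle\le-c_1K, \tag{D.3}
$$
where $c_1>0$ is a constant.

For an irregular helper, reset $\gamma_m$, $X_m$ and $z_m$ to zero. This changes $S$ with probability $O(N^{-A})$ for every $A$. Such a change is negligible in both assertions, because $L=O(\log N)$. The reset can only decrease $\mathsf M$, so (D.2) persists. We now always have
$$
\|X_m\|\le C\sqrt K,\qquad\langle q_m,X_m\rangle=0\qquad(0\le m\le n).
$$

Define, for $m\ge1$,
$$
\Lambda=a\prod_{j=1}^nR_j,\qquad\Lambda^m=(q_m+z_m)\prod_{j\ge1,\ j\ne m}R_j .
$$
Then $0\le\Lambda^m\le2\Lambda$. For $0\le k\le n$ we can write $\langle\Lambda^m,X_k\rangle=\langle W^{mk},f^{mk}\rangle$, where
$$
W^{mk}=\prod_{j\notin\{0,m,k\}}R_j,\qquad
f^{mk}=\begin{cases}(q_m+z_m)X_m,&k=m,\\ (q_m+z_m)R_kX_k,&k\ne m.\end{cases}
$$
The vectors $W^{mk}$ and $f^{mk}$ are independent, and $\|f^{mk}\|\le C\sqrt K$. For a regular helper, (D.3) gives
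$$
\langle\mathbf 1,f^{mm}\rangle\le-c_1K. \tag{D.4}
$$

For $k\ne m$,
$$
\langle\mathbf 1,f^{mk}\rangle=\langle q_k,X_k\rangle+\langle q_m-a,R_kX_k\rangle+\langle z_m,R_kX_k\rangle .
$$
The first term is zero. By independence and (D.1), the second has second moment at most $CK$. By independence and (D.2), the third has second moment at most $CLK^2N^{-1/2}$. Hence
$$
\mathbb E|\langle\mathbf 1,f^{mk}\rangle|\le CKN^{-1/5}\qquad(k\ne m). \tag{D.5}
$$

**Step 2: a dominant intra-layer field.** Let $\gamma_*=\max_{m\ge1}\gamma_m$. We claim that, for a large constant $C_1$, the inequality $\gamma_0\ge C_1L\gamma_*$ forces at least $cK$ errors.

If $\gamma_0=0$, then $S=0$ and the claim holds. Otherwise, the relations $\langle a,X_0\rangle=0$ and $\|X_0\|_1\ge cK$ imply $\|(X_0)_-\|_1\ge cK$. Also $\|S-\gamma_0X_0\|_1\le CLK\gamma_*$. For large $C_1$ we obtain
$$
\|S_-\|_1\ge cK\gamma_0,\qquad\|S\|\le C\sqrt K\gamma_0 .
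$$
The claim follows from Cauchy–Schwarz.

It remains to treat the event $\mathcal A=\{\gamma_0<C_1L\gamma_*\}$.

**Step 3: proof of (a).** Apply Lemma 6(c) conditionally on $f^{mk}$, together with (D.4), (D.5) and Markov's inequality. Take a union bound over the at most $L^2$ pairs $(m,k)$. With probability $1-O(N^{-c})$, all helpers are regular and
$$
\langle\Lambda^m,X_m\rangle\le-\tfrac12c_1K,\qquad|\langle\Lambda^m,X_k\rangle|\le KN^{-c}\qquad(m\ge1,\ k\ne m).
$$
This event does not involve the gains. On it, consider any gains satisfying $\mathcal A$, and choose $m$ with $\gamma_m=\gamma_*$. Then
$$
\langle\Lambda^m,S\rangle\le\gamma_*K\big(-\tfrac12c_1+CLN^{-c}\big)<0 .
$$
Since $\Lambda^m\ge0$, some stability is negative. Step 2 covers all other gains.

**Step 4: proof of (b).** If $\mathbb P(\mathcal A)\le1/2$, Step 2 gives the assertion. Suppose $\mathbb P(\mathcal A)>1/2$, and put
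$$
\chi^m=\mathbf 1\{\gamma_0<C_1L\gamma_m\}\prod_{1\le j<m}\mathbf 1\{\gamma_j<\gamma_m\}\prod_{j>m}\mathbf 1\{\gamma_j\le\gamma_m\}.
$$
Then $\sum_{m\ge1}\chi^m=\mathbf 1_{\mathcal A}$. When $\chi^m=1$, helper $m$ is regular, $\gamma_m=\gamma_*>0$, and $\gamma_k/\gamma_m\le C_1L$ for all $k$.

Given $B_m$ and $B_k$, the remaining factors of $\chi^m$ are indicators of the individual helpers occurring in $W^{mk}$. Lemma 6(a) therefore gives
$$
\Big|\mathbb E\Big[\chi^m\frac{\gamma_k}{\gamma_m}\langle W^{mk}-\mathbf 1,f^{mk}\rangle\Big]\Big|\le CL^2\sqrt K .
$$
Sum over $m$ and $k$, and use (D.4) and (D.5):
$$
\mathbb E\sum_{m\ge1}\chi^m\frac{\langle\Lambda^m,S\rangle}{\gamma_*}\le-c_1K\,\mathbb P(\mathcal A)+o(K).
$$
Since $0\le\Lambda^m\le2\Lambda$, it follows that
$$
\mathbb E\big[\mathbf 1_{\mathcal A}\langle\Lambda,S_-\rangle/\gamma_*\big]\ge cK. \tag{D.6}
$$

On $\mathcal A$ we have $|S|/\gamma_*\le C_1L|X_0|+\sum_{m\ge1}|X_m|$ coordinatewise. By independence, $\mathbb E\langle\Lambda,X_m^2\rangle=\mathbb E\langle q_m,X_m^2\rangle\le CK$. Hence
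$$
\mathbb E\big[\mathbf 1_{\mathcal A}\langle\Lambda,S^2\rangle/\gamma_*^2\big]\le CL^2K .
$$
Combining this with (D.6) by Cauchy–Schwarz gives
$$
\sum_\mu\mathbb E\big[\Lambda_\mu\mathbf 1\{S_\mu<0\}\big]\ge cK/L^2 .
$$

Fix $\eta>0$. By Lemma 6(b) with $u=\eta L$, the left side is at most
$$
Ce^{L(I'+\eta)}\sum_\mu\mathbb P(S_\mu<0)+CKe^{-c\eta^2L}.
$$
The last term is $o(K/L^2)$ as $L\to\infty$. Since $\eta$ is arbitrary, (b) follows. ∎

### D.4 Proofs of the theorems

*Theorem 1.* Part (a) is the first assertion of Proposition 2. For (b), take $I=\infty$ in this appendix. The exponent $I'$ is finite, so $LI'=o(\log N)$. By Proposition 3(a), the expected fraction of neurons that can be made error-free tends to zero.

*Theorem 2(a).* Below $\alpha_c(1/\lambda)$, Proposition 2 gives $I'>1/\lambda$. A given neuron then makes an error with probability at most $Ke^{-(L-1)I'}+o(1)\to0$. Above this load, Lemma 1 gives $I'<1/\lambda$, and Proposition 3(a) applies.

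*Theorem 2(b).* The expected number of errors is $KNL\,p_{\rm err}=N^{2+o(1)}p_{\rm err}$. Below $\alpha_c(2/\lambda)$, Proposition 2 gives $p_{\rm err}\le N^{-2-c}$. Above it, Proposition 3(b), with $I'<2/\lambda$, gives $p_{\rm err}\ge N^{-2+c}$.

*Theorem 3.* Use Proposition 2 with $I'>I$ and Proposition 3(b) with $I'<I$. Since $L=O(\log N)$, the terms $O(N^{-A})$ are negligible for large $A$. ∎

## References

Agliari, E., Barra, A., Ladiana, A., Lepre, A., 2026. Exponential capacity in multilayer hetero-associative neural networks. arXiv:2607.29554.

Ahmadi-Javid, A., 2012. Entropic value-at-risk: a new coherent risk measure. J. Optim. Theory Appl. 155, 1105–1123.

Amelunxen, D., Lotz, M., McCoy, M.B., Tropp, J.A., 2014. Living on the edge: phase transitions in convex programs with random data. Inf. Inference 3, 224–294.

Barra, A., Durante, F., Ladiana, A., Marra Solazzo, M., 2026. Do Hopfield networks dream of stored patterns? A statistical-mechanical theory of dreaming in multidirectional associative memories. arXiv:2605.13721.

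Cover, T.M., 1965. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electron. Comput. 14, 326–334.

Crick, F., Mitchison, G., 1983. The function of dream sleep. Nature 304, 111–114.

Dubreuil, A.M., Brunel, N., 2016. Storing structured sparse memories in a multi-modular cortical network model. J. Comput. Neurosci. 40, 157–175.

Fachechi, A., Agliari, E., Barra, A., 2019. Dreaming neural networks: forgetting spurious memories and reinforcing pure ones. Neural Netw. 112, 24–40.

Gardner, E., 1988. The space of interactions in neural network models. J. Phys. A 21, 257–270.

Gordon, Y., 1988. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Lecture Notes in Math. 1317, 84–106.

Han, T.S., Verdú, S., 1993. Approximation theory of output statistics. IEEE Trans. Inf. Theory 39, 752–772.

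Hopfield, J.J., Feinstein, D.I., Palmer, R.G., 1983. 'Unlearning' has a stabilizing effect in collective memories. Nature 304, 158–159.

Kanter, I., Sompolinsky, H., 1987. Associative recall of memory without errors. Phys. Rev. A 35, 380–392.

Litvak, A.E., Pajor, A., Rudelson, M., Tomczak-Jaegermann, N., Vershynin, R., 2005. Euclidean embeddings in spaces of finite volume ratio via random matrices. J. Reine Angew. Math. 589, 1–19.

Malzahn, D., Engel, A., Kanter, I., 1997. Storage capacity of correlated perceptrons. Phys. Rev. E 55, 7369. arXiv:cond-mat/9610160.

McEliece, R.J., Posner, E.C., Rodemich, E.R., Venkatesh, S.S., 1987. The capacity of the Hopfield associative memory. IEEE Trans. Inf. Theory 33, 461–482.

O'Kane, D., Treves, A., 1992. Short- and long-range connections in autoassociative memory. J. Phys. A 25, 5055–5069.

Oymak, S., Tropp, J.A., 2018. Universality laws for randomized dimension reduction, with applications. Inf. Inference 7, 337–446. arXiv:1511.09433.

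Palm, G., 1992. On the information storage capacity of local learning rules. Neural Comput. 4, 703–711.

Schönsberg, F., Roudi, Y., Treves, A., 2021. Efficiency of local learning rules in threshold-linear associative networks. Phys. Rev. Lett. 126, 018301.

Wyner, A.D., 1975. The common information of two dependent random variables. IEEE Trans. Inf. Theory 21, 163–179.
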